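# Secure Semantic Communication over Regular Wiretap Channels: The Second-Order Term of the Distortion-Equivocation Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source with a semantic and an observed component is sent over $n$ uses of a wiretap channel, with a secret key and under two expected-distortion constraints. The known converse bounds credit the channel with $nC_s$ nats of equivocation, where $C_s$ is the secrecy capacity. We reduce this to $nC_s-(1-o(1))\sigma\sqrt{n\ln n}$, with an explicit constant $\sigma>0$. The result holds for finite alphabets, indecomposable sources, and every positively weighted sum of the semantic, observation and joint equivocations. The channel must be regular: its transition probabilities and $C_s$ are positive, and its optimal prefix is unique and nondegenerate. The two receivers need not be ordered. When all three secrecy constraints bind and the compression rate is strictly below the total rate of the optimal wiretap code, a separation scheme attains the same term, which is therefore exact. We also show that, under the hypotheses of the converse, every code meeting the first-order bound is digital.

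## I. Introduction

In semantic communication, the meaning of the data and the data itself may need different levels of fidelity and protection. Kozlov, Mirmohseni and Tafazolli [1] model this by a memoryless pair $(S,U)$ sent over a wiretap channel, with two distortion constraints and three equivocation constraints. Their bounds, and the sharper ones in [2], describe the limit of infinite blocklength.

This paper asks how much equivocation is lost at a finite blocklength. The difficulty is that distortion is measured in expectation. An analog code can offset bad channel realisations against good ones, so the usual penalty for channel fluctuations may vanish. We show that when neither source component determines a nontrivial function of the other, protecting both of them optimally over a regular channel excludes such codes. We then compute the penalty.

### A. Related Works

The wiretap channel is due to Wyner [3] and to Csiszár and Körner [4]. In general its secrecy capacity requires a noisy prefix channel; Ozel and Ulukus [5] study when this is so. Yamamoto [6] solved lossy transmission of a single source with a key over a degraded wiretap channel. The semantic source model is from [7].

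The closest works are [1] and [2]. The converse of [1] bounds each equivocation through its own rate-distortion function. The converse of [2] uses one test channel for all components. It is tight for less noisy channels, and also whenever the compression rate fits within the optimal wiretap code. Neither paper gives a second-order term.

Second-order bounds are known for secret messages [8], and for source-channel coding without secrecy under an excess-distortion criterion [9]. For expected distortion without secrecy, Kochman, Ordentlich and Polyanskiy [10] prove a per-letter loss of order at least $n^{-1/2}$ in a binary example, and note that separation loses order $\sqrt{\ln n/n}$. For matched source-channel pairs there is no loss [11]. We borrow from [10] the idea of testing one code on nearby channels.

### B. Contributions and Paper Structure

1. Theorem 1 strengthens the converse bounds of [1], [2] by a term $\sigma\sqrt{n\ln n}$ per equivocation. It covers indecomposable sources, regular channels, positive weights, both encoder cases and every key rate.
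2. Theorem 2 attains this term when the compression rate has slack. Corollary 2 gives the resulting exact expansion.
3. Corollary 1 shows that codes meeting the first-order bound must convey a decodable prefix codeword.
4. Proposition 1 shows that every positive binary-input, binary-output wiretap channel with $C_s>0$ is regular, including those that need prefixing.

The improvement is in the second-order term; the first-order bounds are those of [2]. Section II states the problem. Sections III and IV give the converse and the coding scheme, Section V treats the binary model, and Section VI concludes. Two lemmas are proved in the appendices.

### Notation

Alphabets are finite and logarithms are natural. We write $I(P,W)$ for the mutual information of input law $P$ over channel $W$, and $PW$ for the output law. Information density is $\imath(\cdot\,;\cdot)$, binary entropy is $h$, and $a*b=a(1-b)+b(1-a)$. The sequence $G$ without its $i$th entry is $G_{-i}$. The letter $c$ denotes positive constants that do not depend on the blocklength and may change between occurrences.

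## II. Problem Statement and Supplementary Results

### A. Problem Statement

The source $(S^k,U^k)$ is i.i.d. with law $p_{SU}$, and symbols of probability zero are discarded. The encoder sees $V^k$, where $V=U$ in Case 1 and $V=(S,U)$ in Case 2. The memoryless channels to the receiver and the eavesdropper are $W_Y$ and $W_Z$. The letter $T$ ranges over $S$, $U$ and $(S,U)$.

**Definition 1 (Code).** Fix $r>0$ and $R_k\ge0$, and let $n=\lfloor rk\rfloor$. A code consists of a key $K$ independent of the source with $\ln|\mathcal K|\le kR_k$, a stochastic encoder $(V^k,K)\mapsto X^n$, and a decoder $(Y^n,K)\mapsto A^k=(\hat S^k,\hat U^k)$. It is *admissible* if
$$\frac1k\sum_j\mathbb E\,d_s(S_j,\hat S_j)\le D_s,\qquad \frac1k\sum_j\mathbb E\,d_u(U_j,\hat U_j)\le D_u .$$

The distortion measures are finite and nonnegative. Throughout, $D_s$ and $D_u$ strictly exceed the smallest distortions attainable from $V$. For weights $w_T\ge0$, define
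$$\Lambda_k(w)=\inf_{\text{admissible codes}}\ \sum_T w_T\,I(T^k;Z^n).$$
Since $H(T^k|Z^n)=kH(T)-I(T^k;Z^n)$, this determines the largest weighted equivocation.

Let $f(P)=I(P,W_Y)-I(P,W_Z)$. The secrecy capacity [4] can be written as
$$C_s=\max\ \{f(\mathbb E\mathbf P)-\mathbb E f(\mathbf P)\},\tag{1}$$
where the maximum is over the law of a random input distribution $\mathbf P$.

**Definition 2 (Regular channel).** The channel is *regular* if:

1. all entries of $W_Y$ and $W_Z$ are positive, and $C_s>0$;
2. the maximising law in (1) is unique, and its support is an affinely independent set $\{P_l:l\in\mathcal L\}$;
3. for some affine function $\ell$, the function $g=f-\ell$ vanishes at each $P_l$ and satisfies $g(P)\ge c\,\delta(P)^2$ for all $P$, where $\delta(P)=\min_l\|P-P_l\|_1$.

Let $p_L(l)$ be the mass of $P_l$, and put $p_{LX}(l,x)=p_L(l)P_l(x)$. We call $L$ the *label*. It is the optimal prefix variable, so $C_s=I(L;Y)-I(L;Z)$. Define
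$$\xi(l,x,y)=\imath(l;y)-\sum_{y'}W_Y(y'|x)\,\imath(l;y'),\qquad \sigma^2=\mathbb E\,\xi(L,X,Y)^2 .\tag{2}$$
Thus $\sigma^2$ is the variance of $\imath(L;Y)$ conditioned on both $L$ and $X$. It is positive by the first condition.

Every positive channel with $|\mathcal X|\ge2$ and strictly concave $f$ is regular, with $L=X$ and $\ell=0$. Section V gives regular channels with $L\ne X$.

**Definition 3 (Indecomposable source).** The source is *indecomposable* if the bipartite graph with edges $\{(s,u):p_{SU}(s,u)>0\}$ is connected.

### B. Background

Call a test channel $P_{A|V}$ *feasible* if it meets both distortion constraints. For $\nu\ge0$ put $\bar\nu=\sum_T\nu_T$ and
$$R(\nu)=\min_{\text{feasible}}\sum_T\nu_TI(T;A).$$
Mutual information is convex in the test channel, so the minimax theorem gives
$$\Lambda(\rho):=\min_{\text{feasible}}\sum_Tw_T[I(T;A)-\rho]^+=\max_{0\le\nu\le w}\{R(\nu)-\bar\nu\rho\}.\tag{3}$$
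With $\rho_0=R_k+rC_s$, the converse of [2] yields $\Lambda_k(w)\ge k\Lambda(\rho_0)$.

The first lemma is a continuous form of the telescoping identity of [4]. A *side variable* is a finite random variable that is conditionally independent of the channel outputs given the channel input.

**Lemma 1 (Interpolation).** Let $G^t$ be obtained from $X^n$ by using, independently at each position, a channel $W_1$ with probability $t$ and a channel $W_0$ otherwise. The choice is recorded in the output. Let $\Theta$ be a side variable, and let $\mathbf P_i$ be the law of $X_i$ given $(\Theta,G^t_{-i})$. Then
$$\frac{d}{dt}I(X^n;G^t|\Theta)=\sum_i\mathbb E\,[I(\mathbf P_i,W_1)-I(\mathbf P_i,W_0)].$$

*Proof.* Give position $i$ its own parameter $t_i$. In $I(X^n;G|\Theta)=I(X^n;G_{-i}|\Theta)+I(X_i;G_i|\Theta,G_{-i})$, only the last term depends on $t_i$, and it is affine in $t_i$. ∎

For side variables $M,\Theta$ we have $I(M;G^t|\Theta)=I(X^n;G^t|\Theta)-I(X^n;G^t|\Theta,M)$. By Lemma 1 this quantity is $O(n)$-Lipschitz in $t$. It also changes by $O(n\tau)$ when a positive channel is perturbed by $O(\tau)$.

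For a function of independent coordinates, let $\mathrm{NS}_\varepsilon$ be the probability that its value changes when each coordinate is resampled with probability $\varepsilon$. Let $\mathrm{Inf}_j$ be that probability when only coordinate $j$ is resampled.

**Lemma 2 (Majority is Stablest [12, Theorem 4.4]).** For each $\beta\in(0,1/2]$ there is $c_\beta>0$ with the following property. For every $\varepsilon\in(0,1/2]$ there is $\iota>0$ such that $\mathrm{NS}_\varepsilon\ge c_\beta\sqrt\varepsilon$ for every $\{0,1\}$-valued function whose mean lies in $[\beta,1-\beta]$, whose coordinates have all atoms at least $\beta$, and whose influences are all at most $\iota$.

The cited theorem compares the function with a Gaussian half-space of the same measure, whose noise sensitivity has order $\sqrt\varepsilon$.

We also use two facts about a product law $\Pi$ on $m$ coordinates [13]:

- *Coupling.* Any law $P$ can be coupled to $\Pi$ with expected Hamming distance at most $\sqrt{mD(P\|\Pi)/2}$.
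- *Blowing up.* A sample of $\Pi$ lies farther than $u$ from a set $\mathcal B$ with probability at most $e^{-u^2/m}/\Pi(\mathcal B)$.

## III. Converse Result

**Theorem 1 (Converse).** Let the source be indecomposable and the channel regular. In both encoder cases, for every $\nu$ with three positive entries,
$$\Lambda_k(\nu)\ \ge\ kR(\nu)-\bar\nu\Big[kR_k+nC_s-(1-o(1))\,\sigma\sqrt{n\ln n}\Big].\tag{4}$$

**Remark 1.** In Case 1, $I(S^k,U^k;Z^n)=I(U^k;Z^n)$. It is then enough that $\nu_S>0$ and $\nu_U+\nu_{SU}>0$.

**Remark 2.** Indecomposability cannot be dropped. Let $S=U$ be a uniform bit with Hamming distortions, and let the channels be binary symmetric with crossovers $0<\epsilon_1<\epsilon_2\le1/2$. Take $r=1$, $R_k=0$ and $D_s=D_u=\epsilon_1$. Uncoded transmission leaks exactly $k(\ln2-h(\epsilon_1))-nC_s$, so there is no second-order loss.

The proof also describes the codes that are optimal to first order.

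**Corollary 1 (Optimal codes are digital).** Under the hypotheses of Theorem 1, suppose that admissible codes attain the right side of (4) up to $o(k)$. Then there is a sequence $L^n$, determined by $(V^k,K,X^n)$, such that the joint type of $(L^n,X^n)$ tends to $p_{LX}$ in probability and $\sum_iH(L_i|K,Y^n)=o(n)$.

### A. Comparison to Known Results

Theorem 1 of [1] gives $I(T^k;Z^n)/k\ge R_T-R_k-rC_s$ in the limit, where $R_T$ is the rate-distortion function of $T$. Since $R(\nu)\ge\sum_T\nu_TR_T$, inequality (4) implies these bounds for our sources and channels: divide by $k$, let $k\to\infty$, and let two weights tend to zero. Without its last term, (4) is the weighted form of the equivocation bound in [2, Theorem 1]. That last term is new, and Section IV shows that its constant is best possible.

### B. Proof of Theorem 1

We run a nearly optimal code on a slightly worse main channel. The receiver loses almost no information there, while its largest possible advantage over the eavesdropper falls by about $\sigma\sqrt{n\ln n}$.

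#### 1) Source and channel deficits

By Lagrange duality there are $\lambda_s,\lambda_u\ge0$ such that, with $d(v,a)=\mathbb E[\lambda_sd_s(S,\hat s)+\lambda_ud_u(U,\hat u)\mid V=v]$,
$$\Phi:=\min_{P_{A|V}}\Big\{\sum_T\nu_TI(T;A)+\mathbb E\,d(V,A)\Big\}=R(\nu)+\lambda_sD_s+\lambda_uD_u .$$
Let $B$ be an observation with $(S^k,U^k)\to V^k\to B$, and let $A^k$ be a function of $B$. Put
$$\Gamma(B)=\sum_T\nu_TI(T^k;B)+\sum_j\mathbb E\,d(V_j,A_j)-k\Phi .$$
With $\mathrm{TC}_T=\sum_jH(T_j|B)-H(T^k|B)\ge0$, we have
$$\Gamma(B)=\sum_T\nu_T\mathrm{TC}_T+\sum_j\Big[\sum_T\nu_TI(T_j;B)+\mathbb E\,d(V_j,A_j)-\Phi\Big].\tag{5}$$
Each bracket is nonnegative, so $\Gamma(B)\ge0$.

For an admissible code, let $B_0=(K,Y^n)$ and
$$\Psi_T=nC_s-I(T^k;Y^n|K)+I(T^k;Z^n|K).$$
This is nonnegative by (7) below. Since $I(T^k;Z^n)\ge I(T^k;Z^n|K)-kR_k$,
$$\sum_T\nu_TI(T^k;Z^n)\ge kR(\nu)-\bar\nu(kR_k+nC_s)+\Gamma(B_0)+\sum_T\nu_T\Psi_T.\tag{6}$$
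It therefore suffices to consider sequences of codes along which $\Gamma(B_0)$ and all $\Psi_T$ are $O(\sqrt{n\ln n})$, and to prove $\Psi_T\ge(1-o(1))\sigma\sqrt{n\ln n}$.

#### 2) The label sequence

Let $G^t$ interpolate between $W_0=W_Z$ and $W_1=W_Y$. Take $J$ uniform on $\{1,\dots,n\}$ and $t$ uniform on $[0,1]$. For a side variable $\Theta$, let $\mathbf P^\Theta$ be the law of $X_J$ given $(\Theta,J,t,G^t_{-J})$. If $\Theta_0$ is a function of $\Theta$, then $\mathbf P^{\Theta_0}$ is a conditional mean of $\mathbf P^\Theta$. Lemma 1 and (1) give
$$\frac d{dt}I(\Theta;G^t|\Theta_0)=n\,\mathbb E\big[f(\mathbf P^{\Theta_0})-f(\mathbf P^\Theta)\,\big|\,t\big]\le nC_s.\tag{7}$$

Call $\Theta$ *tight over* $\Theta_0$ if $I(\Theta;Y^n|\Theta_0)-I(\Theta;Z^n|\Theta_0)\ge nC_s-o(n)$. When $\Theta_0=K$ we simply say *tight*. Each $(T^k,K)$ is tight. The functional in (1) is continuous on a compact space of laws and has a unique maximiser, so:

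**(P1)** If $\Theta$ is tight over $\Theta_0$, the conditional law of $\mathbf P^\Theta$ given $(\Theta_0,J,t,G^t_{-J})$ tends in probability to the law of $P_L$. In particular, $\delta(\mathbf P^\Theta)\to0$ and $\mathbf P^{\Theta_0}\to p_X$ in probability.

Let $\hat l(P)$ be the index of the $P_l$ nearest to $P$. By affine independence there are affine functions $b_l$ with $b_l(P_{l'})=1\{l=l'\}$. They satisfy $|b_l(P)-1\{\hat l(P)=l\}|\le c\,\delta(P)$. If $\mathbf P=\mathbb E[\mathbf P'|\mathcal G]$, applying $b_l$ with $l=\hat l(\mathbf P)$ gives
$$\Pr[\hat l(\mathbf P')\ne\hat l(\mathbf P)\mid\mathcal G]\le c\,\delta(\mathbf P)+c\,\mathbb E[\delta(\mathbf P')\mid\mathcal G].\tag{8}$$

**Lemma 3 (Labels).** If $(V^k,K)$ is tight, there is $L^n\in\mathcal L^n$, a function of $(V^k,K,X^n)$, with
$$H(L^n|V^k,K,Y^n)=o(n),\qquad \mathbb E\,\|P_{X_J|L_J}-P_{L_J}\|_1\to0 .$$

The proof is in Appendix A. Put $\Theta^+=(S^k,U^k,K,L^n)$. Adding $L^n$ to $(S^k,U^k,K)$ lowers the information difference by at most $H(L^n|V^k,K,Y^n)$, so $\Theta^+$ is tight.

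#### 3) The tilted channel

Fix $\theta\in(0,1)$ and let $\tau_n=\sigma^{-1}\sqrt{\theta\ln n/n}$. Regard $(L_i,X_i)$ as the channel input, and replace $W_Y$ by
$$W_\tau(y|l,x)=W_Y(y|x)\,(1-\tau\,\xi(l,x,y)).$$
The encoder and decoder are unchanged. Write $Y_\tau^n$ for the output and $B_\tau=(K,Y^n_\tau)$. Below, $\tau$ is an arbitrary sequence in $[0,\tau_n]$, so all estimates are uniform on that interval.

For a law $\tilde P$ on $\mathcal L\times\mathcal X$ with $X$-marginal $P$, Taylor's formula gives, uniformly in $\tilde P$,
$$I(\tilde P,W_\tau)=I(P,W_Y)-\tau\sum_{l,x,y}\tilde P(l,x)W_Y(y|x)\,\xi(l,x,y)\ln\frac{W_Y(y|x)}{PW_Y(y)}+O(\tau^2).\tag{9}$$
From now on, $G^t$ and $\mathbf P^\Theta$ refer to the tilted channel. Equation (7) holds up to $O(n\tau)$, and tightness is unaffected. Hence (P1) remains valid. Moreover:

**(P2)** If $\Theta$ is tight, and either determines $L^n$ or is a function of $\Theta^+$, then $\mathbf P^\Theta-P_{L_J}\to0$ in probability.

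In the first case, apply (8) to $P_{X_J|L_J}=\mathbb E[\mathbf P^\Theta|L_J]$, using Lemma 3 and (P1). In the second case, apply (8) to $\mathbf P^\Theta$ as a conditional mean of $\mathbf P^{\Theta^+}$.

The joint type $\hat p$ of $(L^n,X^n)$ has entropy $O(\ln n)$. So $(\Theta^+,\hat p)$ is tight, and it is also tight over $(K,\hat p)$. Given $\hat p$, the law of $(L_J,X_J)$ is $\hat p$. Thus (P1) and (P2) give
$$\hat p\to p_{LX}\quad\text{in probability}.\tag{10}$$

Now insert (9) in Lemma 1, with $\Theta=(T^k,K)$ and $\Theta_0=K$. The term of order zero is at most $nC_s$. By (P1), (P2) and (10), the coefficient of $-n\tau$ is
$$\mathbb E\sum_yW_Y(y|X_J)\,\xi(L_J,X_J,y)\ln\frac{\mathbf P^\Theta W_Y(y)}{\mathbf P^KW_Y(y)}\ \longrightarrow\ \mathbb E[\xi(L,X,Y)\,\imath(L;Y)]=\sigma^2 .$$
Therefore
$$I(T^k;Y^n_{\tau_n}|K)-I(T^k;Z^n|K)\le nC_s-(1-o(1))\,\sigma\sqrt{\theta n\ln n}.\tag{11}$$

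#### 4) Distortion on the tilted channel

Let $\mathsf d=\sum_jd(V_j,A_j)$, and let $m=\mathbb E[\mathsf d\mid V^k,K,X^n]$ be computed on the original channel. Fix $\eta>0$, and let $\mathcal F=\{\mathsf d>m+6\eta k\}$. We first show that on the original channel
$$\Pr[\mathcal F]=O(n^{-1/2}\ln^3n).\tag{12}$$

Form the list of decoder outputs for all words within distance $\sqrt n\ln n$ of $Y^n$. The logarithm of its size is $O(\sqrt n\ln^2n)$. Given $(V^k,K,X^n)$, Markov's inequality shows that $\mathsf d\le m+\eta k$ with probability bounded away from zero. By blowing up, the list contains a word of distortion at most $m+\eta k$ with probability $1-O(n^{-2})$.

Give the receiver $\lceil\sqrt n\ln^3n\rceil$ independent uniform source positions and the values of $V$ there. By Hoeffding's inequality and a union bound, it estimates the distortion of every list member to within $\eta k$, with probability $1-O(n^{-2})$. Let it replace $A^k$ by the member with the smallest estimate, but only if the estimated gain exceeds $2\eta k$.

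Outside the two exceptional events, this never raises the distortion, and on $\mathcal F$ it saves at least $3\eta k$. The samples raise each $I(T^k;B_0)$ by $O(\sqrt n\ln^3n)$. Applying $\Gamma\ge0$ to the assisted receiver gives
$$3\eta k\Pr[\mathcal F]\le\Gamma(B_0)+O(\sqrt n\ln^3n),$$
which proves (12).

The log-likelihood ratio of the tilted system to the original one is $\sum_i\ln(1-\tau\xi(L_i,X_i,Y_i))$. Under the tilt and given the input, its variance is $O(\ln n)$. By (10), its conditional mean is at most $(\theta/2+o(1))\ln n$ with probability tending to one. Hence
$$\Pr\nolimits_\tau[\mathcal F]\le n^{(1+\theta)/4}\Pr[\mathcal F]+o(1)\to0 .$$
As $\eta$ is arbitrary, the tilt raises $\mathbb E\,\mathsf d$ by at most $o(k)$. It changes each $I(T^k;B_0)$ by $O(n\tau)$. Thus
$$\Gamma(B_\tau)=o(k).\tag{13}$$

#### 5) Information on the tilted channel

**Lemma 4 (Decodability).** If the source is indecomposable, each $(T^k,K)$ is tight, and (13) holds, then $\sum_iH(L_i|B_\tau)=o(n)$.

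The proof is in Appendix B. We also need that the rest of the block tells the receiver nothing about $X_i$ beyond its label:
$$\frac1n\sum_iH(X_i|\Theta^+,Y_\tau^n)\ge H(X|L,Y)-o(1).\tag{14}$$

To prove this, note that tightness and (7) give, uniformly in $t$,
$$I(\Theta^+;Y^n_\tau|K)-I(\Theta^+;G^t|K)\ge(1-t)nC_s-o(n).$$
For any side variable $M$, the same difference for $(\Theta^+,M)$ is at most $(1-t)nC_s+o(n)$. Subtracting, there is a positive sequence $\epsilon_n\to0$, independent of $M$ and $t$, with
$$H(M|\Theta^+,Y^n_\tau)\ge H(M|\Theta^+,G^t)-n\epsilon_n .$$
Take $M=(E,X_E)$, where $E$ contains each position independently with probability $\sqrt{\epsilon_n}$. The entropy of $E$ cancels. Subadditivity on the left and the chain rule on the right give
$$\sum_iH(X_i|\Theta^+,Y^n_\tau)\ge\sum_iH(X_i|\Theta^+,G^t,E\setminus\{i\},X_{E\setminus\{i\}})-n\sqrt{\epsilon_n}.$$
The variable $(\Theta^+,M)$ is tight, because $E$ is independent and $H(X_E|E)=o(n)$. Apply (P2) to it, conditionally on the likely event $J\notin E$. For fixed $\eta>0$, the right side averaged over $t\in[1-\eta,1]$ is then at least $n(1-\eta)H(X|L,Y)-o(n)$. This proves (14).

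Put $\tilde X_i=(L_i,X_i)$ and $I_i=I(\tilde X_i;T^k|B_\tau)$. Then
$$I_i\le H(L_i|B_\tau)+H(X_i|L_i,Y_{\tau,i})-H(X_i|\Theta^+,Y^n_\tau).$$
Lemma 4, (10) and (14) give $\sum_iI_i=o(n)$.

We now differentiate in $\tau$, as in the generalised area theorem [14]. The score $\zeta_i=\partial_\tau\ln W_\tau(Y_{\tau,i}|\tilde X_i)$ is bounded. It has mean zero given the input, the side variables and the other outputs. For a side variable $\Theta$,
$$\frac d{d\tau}H(\tilde X^n|\Theta,Y^n_\tau)=-\sum_i\mathbb E\,\zeta_i\ln P(\tilde X^n|\Theta,Y^n_\tau)=-\sum_i\mathbb E\,\zeta_i\ln P(\tilde X_i|\Theta,Y^n_\tau).$$
The second equality holds because $P(\tilde x_{-i}|\tilde x_i,\Theta,y^n)$ does not depend on $y_i$.

Subtract this identity for $\Theta=K$ from the one for $\Theta=(T^k,K)$. Pinsker's bound $\mathbb E|\imath|\le I+\sqrt{2I}$ gives
$$\Big|\frac d{d\tau}I(T^k;Y^n_\tau|K)\Big|\le c\sum_i\big(I_i+\sqrt{2I_i}\big)=o(n).$$
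Integration over $[0,\tau_n]$ yields $I(T^k;Y^n|K)=I(T^k;Y^n_{\tau_n}|K)+o(\sqrt{n\ln n})$. With (11),
$$\Psi_T\ge(1-o(1))\,\sigma\sqrt{\theta n\ln n}.$$
Letting $\theta\uparrow1$ proves Theorem 1. ∎

Under the hypothesis of Corollary 1, (6) gives $\Gamma(B_0)=o(k)$ and $\Psi_T=o(n)$. The corollary is then Lemma 3, (10) and Lemma 4 with $\tau=0$.

## IV. Achievability Scheme

**Theorem 2 (Achievability).** Let the channel be regular. Suppose that every minimising test channel in (3) at $\rho_0$ has $I(V;A)<rI(L;Y)$. Then, in both encoder cases,
$$\Lambda_k(w)\le k\,\Lambda\Big(\rho_0-\frac{\sigma\sqrt{n\ln n}}{k}\Big)+O(\sqrt k).$$

**Corollary 2 (Exact second-order term).** Suppose in addition that the source is indecomposable, and that some maximiser $\nu$ in (3) at $\rho_0$ has three positive entries. Let $\kappa$ be the largest value of $\bar\nu$ among the maximisers. Then
$$\Lambda_k(w)=k\Lambda(\rho_0)+(\kappa+o(1))\,\sigma\sqrt{n\ln n}.\tag{15}$$

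*Proof.* By (3), $\Lambda(\rho_0-x)=\Lambda(\rho_0)+\kappa x+o(x)$ as $x\downarrow0$, so Theorem 2 gives the upper bound. The maximisers form a convex set, so there are positive maximisers with $\bar\nu$ arbitrarily close to $\kappa$. Apply Theorem 1 to these, and use $\Lambda_k(w)\ge\Lambda_k(\nu)$. ∎

The condition on $\nu$ says that all three secrecy constraints bind. It holds, with $\kappa=\sum_Tw_T$, if the weights are positive and some minimiser has $I(S;A)>\rho_0$ and $I(U;A)>\rho_0$.

### A. Proof of Theorem 2

The scheme is the likelihood encoder [15] with one sub-codebook per key value, as in [2]. We additionally fix the joint type of label and channel input, which is why $\sigma^2$ is conditioned on both.

We use two soft-covering bounds [16], [17]. Draw $N$ independent inputs to a channel, and let $\hat P$ be the average of their output laws. If $P$ is the true output law, then for every $u$,
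$$\mathbb E\|\hat P-P\|_{\rm TV}\le\Pr[\imath>u]+\sqrt{e^u/N},\qquad \mathbb E\,D(\hat P\|P)\le\mathbb E\ln(1+e^{\imath}/N).\tag{16}$$

#### 1) Codebook generation

Fix $\eta>0$ and a test channel with $I(V;A)\le rI(L;Y)-\eta$. All estimates below are uniform over such test channels, since information densities on fixed alphabets have uniformly bounded variance. Let
$$N=\big\lfloor\exp\{nI(L;Y)-\sigma\sqrt{n\ln n}\}\big\rfloor,\qquad|\mathcal K|=\lfloor e^{kR_k}\rfloor,$$
and let $K$ be uniform. Choose a joint type within $O(1/n)$ of $p_{LX}$, with the same support. For each key value and each index in $\{1,\dots,N\}$, independently draw $A^k$ i.i.d. from $p_A$ and $L^n$ uniformly from the marginal type class.

#### 2) Encoding

In the *ideal system*, the index is uniform, and the source is generated from the selected $A^k$ through $p_{SU|A}$. The real encoder draws the index from its ideal conditional law given $(V^k,K)$. In both systems, $X^n$ is uniform on the conditional type class of the selected $L^n$.

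By (16) and Chebyshev's inequality, the expected total variation between the two systems is $O(1/k)$. Their expected leakages therefore differ by $O(1)$, and we analyse the ideal system.

#### 3) Decoding and distortion analysis

Within the sub-codebook of $K$, the receiver looks for a unique index with $\sum_i\imath(L_i;Y_i)>\ln N+c'\ln n$, and outputs its source codeword. The law of a label codeword is at most $n^cp_L^n$. So for large $c'$, some wrong index passes with probability $O(1/n)$.

For the true index, the sum has independent bounded terms given $(L^n,X^n)$. Its mean is $nI(L;Y)+O(1)$ and its variance is $n\sigma^2+O(1)$. By the Berry–Esseen theorem it fails with probability $O(n^{-1/2})$. Both expected distortions thus exceed those of the test channel by $O(k^{-1/2})$.

#### 4) Equivocation analysis

The pair $(T^k,Z^n)$ is the output of a product channel driven by one of $N|\mathcal K|$ independent pairs $(A^k,L^n)$. Mutual information is at most the divergence from any product law. By (16),
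$$\mathbb E\,I(T^k;Z^n)\le\ln2+\mathbb E\big[\imath(T^k;A^k)+\imath(L^n;Z^n)-\ln(N|\mathcal K|)\big]^+ .$$
The kernel from $L^n$ to $Z^n$ is at most $n^cp_{Z|L}^n$. Hence
$$\imath(L^n;Z^n)\le\sum_i\imath(L_i;Z_i)+c\ln n+\ln\frac{p_Z^n(Z^n)}{P_{Z^n}(Z^n)} .$$
The positive part of the last term has mean at most $1$, and the sums of information densities have variance $O(k)$. Consequently,
$$\mathbb E\,I(T^k;Z^n)\le\big[kI(T;A)-k\rho_0+\sigma\sqrt{n\ln n}\big]^++O(\sqrt k).$$

#### 5) Choice of the code

Take a minimiser of (3) at $\rho_0-\sigma\sqrt{n\ln n}/k$. Mix it, with weight $O(k^{-1/2})$, with a test channel that minimises both distortions. This absorbs the excess distortion and, by convexity, costs $O(\sqrt k)$ in leakage. By compactness, the rate condition holds with a fixed $\eta$ for all large $k$.

By Carathéodory's theorem, a mixture of at most four codebooks reproduces the averaged distortions and weighted leakage. The encoder picks one at random and announces it by a repetition code in $\lceil n^{1/4}\rceil$ reserved channel uses. We grant this choice to the eavesdropper. The reserved uses and their error probability fit within the error terms above. ∎

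## V. Special Case: Binary Model

**Proposition 1.** Every wiretap channel with binary input, binary outputs, positive transition probabilities and $C_s>0$ is regular.

*Proof.* Let $p=\Pr[X=1]$. For a positive binary channel with distinct rows, the second derivative of mutual information in $p$ is $-1/((p-a_0)(a_1-p))$, for some $a_0<0$ and $a_1>1$. So $f''$ has the sign of an affine function. Since $C_s>0$, $f$ is not convex. If $f$ is strictly concave, the channel is regular with $L=X$.

Otherwise, after relabelling the input, $f''<0$ on $[0,p_0)$ and $f''>0$ on $(p_0,1]$. As $(pf'-f)'=pf''$, the ratio $f(p)/p$ has a unique minimiser $p_1\in(p_0,1]$. Put $\ell(p)=pf(p_1)/p_1$. Then $g=f-\ell$ is nonnegative and vanishes only at $0$ and $p_1$. Also $g'(0)>0$ and $g''(p_1)>0$, which gives quadratic growth.

The convex envelope of $f$ equals $\ell$ on $[0,p_1]$ and $f$ beyond. The function $g$ is strictly concave on $[0,p_0]$ and decreasing on $[p_0,p_1]$, so it has one maximiser in $[0,p_1]$. The optimal law in (1) is thus unique, with support $\{0,p_1\}$. ∎

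If the receiver is not more capable than the eavesdropper, then $f$ takes a negative value. In that case $p_1<1$, and the prefix is noisy.

Now take the binary source of [1]. Here $S$ is a uniform bit, $U$ is $S$ flipped with probability $\alpha\in(0,1/2)$, and both distortions are Hamming.

**Corollary 3 (Binary model).** Consider Case 1 and a regular channel. Let $D=\min\{D_u,(D_s-\alpha)/(1-2\alpha)\}\in(0,1/2)$, and put
$$I_s=\ln2-h(\alpha*D),\qquad I_u=\ln2-h(D).$$
Suppose that $I_s\ge R_k+rC_s$ and $I_u<rI(L;Y)$. Then for each $w\in(0,1)$, the least value of $wI(S^k;Z^n)+(1-w)I(U^k;Z^n)$ over admissible codes is
$$k\,[wI_s+(1-w)I_u-R_k]-nC_s+(1+o(1))\,\sigma\sqrt{n\ln n}.$$

*Proof.* In Case 1, $\Pr[S\ne\hat S]=\alpha*\Pr[U\ne\hat S]$. So every feasible $A$ estimates $U$ with error at most $D$, and $S$ with error at most $\alpha*D$. Fano's inequality gives $I(U;A)\ge I_u$ and $I(S;A)\ge I_s$. Both are equalities when $\hat S=\hat U$ is $U$ flipped with probability $D$. Apply Corollary 2 and Remark 1. ∎

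For binary symmetric channels with $0<\epsilon_1<\epsilon_2\le1/2$,
$$I(L;Y)=\ln2-h(\epsilon_1),\quad C_s=h(\epsilon_2)-h(\epsilon_1),\quad\sigma=\sqrt{\epsilon_1(1-\epsilon_1)}\,\ln\frac{1-\epsilon_1}{\epsilon_1}.$$
The expansion holds even at $D=\epsilon_1$, where the observation is matched to the main channel.

## VI. Concluding Remarks

For indecomposable sources and regular channels, the channel contributes at most $nC_s-(1-o(1))\sigma\sqrt{n\ln n}$ to each term of a positively weighted equivocation sum. Under the conditions of Corollary 2 this is exact, and separation is optimal to second order.

We have not determined the second-order term when the compression rate constraint is active, when only the semantic equivocation is constrained, or when the channel is not regular. The Gaussian model is also not covered.

## Appendix A: Proof of Lemma 3

The posterior of each input symbol is close to some $P_l$. We must show that its index $l$ is essentially independent of the channel noise. The channel here is untilted, and $\Theta=(V^k,K)$.

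**Effect of erasures.** Obtain $G^{t,\varepsilon}$ from $G^t$ by erasing a random set $E$, which contains each position independently with probability $\varepsilon\le1/2$. Let $\mathbf P^{t,\varepsilon}$ be the law of $X_J$ given $(\Theta,J,G^{t,\varepsilon}_{-J})$. For fixed $t$, put
$$F(t,\varepsilon)=\tfrac1nI(X^n;G^{t,\varepsilon}|\Theta),\qquad\bar g(t,\varepsilon)=\mathbb E\,g(\mathbf P^{t,\varepsilon}),\qquad\bar\delta(t,\varepsilon)=\mathbb E\,\delta(\mathbf P^{t,\varepsilon}).$$
The mean of $\mathbf P^{t,\varepsilon}$ is always $P_{X_J}$. With $\ell_0=\ell(P_{X_J})$, Lemma 1 gives
$$\partial_tF=(1-\varepsilon)(\ell_0+\bar g),\qquad\partial_\varepsilon F=-\mathbb E\,I(\mathbf P^{t,\varepsilon},W_Z)-t(\ell_0+\bar g).$$

By (P1), $\int_0^1\bar g(t,0)\,dt=o(1)$. Since $\partial_\varepsilon F$ is bounded, $F(1,\varepsilon)-F(0,\varepsilon)$ differs from its value at $\varepsilon=0$ by $O(\varepsilon)$. Thus $\int\bar g(t,\varepsilon)\,dt\le c\varepsilon+o(1)$. Quadratic growth then gives, uniformly in $\varepsilon$,
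$$\int_0^1\bar\delta(t,\varepsilon)\,dt\le c\sqrt\varepsilon+o(1).\tag{17}$$

This estimate improves itself. The functions $g$ and $I(\cdot,W_Z)$ are Lipschitz, and the latter agrees with an affine function on $\{P_l\}$. Hence
$$\partial_\varepsilon F=-z_n-t\ell_0+O(\bar\delta),$$
where $z_n$ does not depend on $(t,\varepsilon)$. Integration by parts gives
$$(1-\varepsilon)\Big[\frac{\ell_0}6+\int_0^1t(1-t)\,\bar g\,dt\Big]=\int_0^1(2t-1)F(t,\varepsilon)\,dt .$$
The derivative of the right side in $\varepsilon$ is $-\ell_0/6+O(\int\bar\delta\,dt)$. Integrate it from $0$ to $\varepsilon$ and use (17). The terms in $\ell_0$ cancel.

From now on, draw $t$ with density $6t(1-t)$. We have shown that
$$\mathbb E\,\delta(\mathbf P^{t,\varepsilon})^2\le c\,\varepsilon^{3/2}+o(1).\tag{18}$$

**Noise sensitivity.** Let $\hat L^\varepsilon=\hat l(\mathbf P^{t,\varepsilon})$. By (8) and (18),
$$\Pr[\hat L^\varepsilon\ne\hat L^0]\le c\,\varepsilon^{3/4}+o(1).\tag{19}$$
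Condition on $\Omega=(J,t,\Theta,X^n)$. Then $\hat L^0$ is a function of the independent coordinates $G^t_j$, $j\ne J$. Resampling those in $E$ leaves $\hat L^\varepsilon$ unchanged. So the noise sensitivity of this function satisfies
$$\mathbb E\,\mathrm{NS}_\varepsilon\le c\,\varepsilon^{3/4}+o(1).\tag{20}$$

**Influences.** Let $j=j(\Omega)$ be its most influential coordinate. Let $\mathbf P^+$ and $\mathbf P^-$ be the values of the posterior map when the erased set is $E\cup\{j\}$ and $E\setminus\{j\}$, respectively. Since $E$ is independent of $(\Omega,G^t)$, inequalities (18) and (19) give, for fixed $\varepsilon$,
$$\mathbb E\,\delta(\mathbf P^+)^2\le c\,\varepsilon^{1/2}+o(1),\qquad\mathbb E\,\delta(\mathbf P^-)+\Pr[\hat l(\mathbf P^-)\ne\hat L^0]\le c\,\varepsilon^{3/4}+o(1).$$

Let $\mathbf P^-(y)$ denote $\mathbf P^-$ with the output at $j$ set to $y$, where $y$ ranges over the outputs of the channel selected at $j$. By positivity, $\mathbf P^+$ is a mixture of the $\mathbf P^-(y)$ with weights bounded below. Applying (8) to this mixture gives, pointwise,
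$$1\{\hat l(\mathbf P^-)\ne\hat l(\mathbf P^+)\}\le c\,\delta(\mathbf P^+)+c\sum_y\delta(\mathbf P^-(y)).$$
Each $y$ also has probability bounded below given $\Omega$, the selected channel and the other outputs. So the last sum has mean at most $c\,\mathbb E\,\delta(\mathbf P^-)$.

Finally, $\mathbf P^+$ does not depend on coordinate $j$. Hence
$$\mathbb E\,\mathrm{Inf}_j\le2\Pr[\hat L^0\ne\hat l(\mathbf P^+)]\le c\,\varepsilon^{1/4}+o(1).$$
The left side does not depend on $\varepsilon$, so it tends to zero.

**Conclusion.** Let $L^t_J$ be the most likely value of $\hat L^0$ given $\Omega$. Fix $0<\eta<1/|\mathcal L|$, and let $\mathcal E$ be the event that $t\in[\eta,1-\eta]$ and $\Pr[\hat L^0\ne L^t_J|\Omega]\ge\eta$.

On $\mathcal E$, outside a set of vanishing probability, Lemma 2 applies to the function $1\{\hat L^0=L^t_J\}$. With (20), it gives $\limsup\Pr[\mathcal E]\le c(\eta)\,\varepsilon^{1/4}$ for every $\varepsilon$. So $\Pr[\mathcal E]\to0$, and, as $\eta$ is arbitrary, $\Pr[\hat L^0\ne L^t_J]\to0$.

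Choose $t_n\to1$ such that this convergence and $\delta(\mathbf P^{t,0})\to0$ both hold conditionally on $t=t_n$. Set $L_i=L_i^{t_n}$. Fano's inequality gives $H(L^n|\Theta,G^{t_n})=o(n)$, and Lipschitz continuity in $t$ gives the first claim.

For the second claim, $X_J$ has conditional law $\mathbf P^{t_n,0}$ given data that determine $\hat L^0$. This law is close to $P_{\hat L^0}$, and $\hat L^0=L_J$ with probability tending to one. ∎

## Appendix B: Proof of Lemma 4

Write $B=B_\tau$. It suffices to prove the claim along a subsequence of any given subsequence. By (P2) and Fano's inequality, $\int_0^1H(L^n|T^k,K,G^t)\,dt=o(n)$. Lipschitz continuity in $t$ gives, for each $T$,
$$H(L^n|T^k,B)=o(n),\qquad H(L^n|T^k,K,Z^n)=o(n).\tag{21}$$

**Source posteriors have full support.** Let $\pi_j$ be the law of $(S_j,U_j)$ given $B$. Let $\pi_j'$ be its law given $(B,M_j)$, where $M_j=(L^n,S^{j-1},U^{j-1})$. For uniform $j$, pass to a weak limit $(\pi,\pi',A)$ of $(\pi_j,\pi_j',A_j)$.

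Consider random pairs $(\pi,A)$ with $\mathbb E\pi=p_{SU}$, where in Case 1 we also require $\pi(s,u)=\pi(u)p(s|u)$. By the definition of $\Phi$, every such pair satisfies
$$\mathbb E\Big[\sum_T\nu_T\big(H(T)-H(\pi_T)\big)+\sum_v\pi_V(v)\,d(v,A)\Big]\ge\Phi .$$
By (5) and (13), our limit attains equality.

Suppose that, with positive probability, $\pi$ vanishes at a point of the support of $p_{SU}$. Replace it by $(1-\varepsilon)\pi+\varepsilon p_{SU}$. For small $\varepsilon$, the joint entropy term lowers the left side by at least $c\,\varepsilon\ln(1/\varepsilon)$, while the other terms raise it by at most $O(\varepsilon)$. This is impossible. So $\pi$ almost surely has the same support as $p_{SU}$.

**The labels add nothing to these posteriors.** This step is an approximate form of the Gács–Körner argument [18]. The chain rule gives
$$\sum_jI(U_j;M_j|S_j,B)\le I(L^n;U^k|S^k,B)+\mathrm{TC}_{SU}=o(k),$$
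by (21), (5) and (13). The same holds with $S$ and $U$ exchanged. In the limit, on the support of $p_{SU}$,
$$\frac{\pi'(s,u)}{\pi(s,u)}=\frac{\pi'(s)}{\pi(s)}=\frac{\pi'(u)}{\pi(u)} .$$
The support graph is connected, so this ratio is constant and $\pi'=\pi$. Consequently,
$$\mathbb E\,D\Big(P_{S^kU^k|L^n,B}\,\Big\|\prod_j\pi_j\Big)=\sum_j\mathbb E\,[H(\pi_j)-H(\pi'_j)]=o(k).$$
The coupling inequality gives a sequence $\tilde S^k$ at expected Hamming distance $o(k)$ from $S^k$, whose law given $(L^n,B)$ depends only on $B$. The receiver can therefore generate it.

**The channel from the labels is nearly memoryless.** Put $\bar W_Y(\cdot|l)=P_lW_Y$ and $\bar W_Z(\cdot|l)=P_lW_Z$, and let $\bar W^t$ be their interpolation. The chain rule and convexity give
$$\mathbb E\,D\Big(P_{G^t|\Theta^+}\Big\|\prod_i\bar W^t(\cdot|L_i)\Big)\le\sum_i\mathbb E\,D\big(P_{G^t_i|\Theta^+,G^t_{-i}}\big\|\bar W^t(\cdot|L_i)\big).$$
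By (P2), the right side integrates over $t$ to $o(n)$. The left side is $O(n)$-Lipschitz in $t$, so it is $o(n)$ at both endpoints.

We can thus couple $Y_\tau^n$ and $Z^n$, at expected distance $o(n)$, to sequences $\bar Y^n$ and $\bar Z^n$ that are exact outputs of $\bar W_Y$ and $\bar W_Z$ given $\Theta^+$. By (21) and Fano's inequality, $H(L^n|S^k,K,\bar Z^n)=o(n)$.

**Some outputs can be set aside.** For a law $q$ on $\mathcal L$, put $u=1-\max_lq(l)$. Regularity gives
$$I(q,\bar W_Y)-I(q,\bar W_Z)=g\Big(\sum_lq(l)P_l\Big)\ge c\,u^2,\qquad I(q,\bar W_Y)\le c'u .$$
In particular, the rows of $\bar W_Y$ are distinct, and $I(q,\bar W_Z)-(1-\gamma)I(q,\bar W_Y)\le c\gamma^2$.

Let $E$ contain each position independently with probability $\gamma$. Lemma 1, applied to $\bar W_Z$ and to $\bar W_Y$ with erasures, gives
$$H(L^n|S^k,K,E,\bar Y_{E^c})\le c\gamma^2n+o(n).\tag{22}$$

**Decoding.** Choose $m=o(n)$ so that $(\tilde S^k,Y^n_\tau)$ is within distance $m$ of $(S^k,\bar Y^n)$ with probability tending to one. Let $\gamma\to0$ so slowly that $\gamma n\to\infty$, and that (22), $m$ and the log-volume of a ball of radius $2m$ are all $o(\gamma n)$.

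By (22) and Markov's inequality, there are lists $\mathcal N(s^k,K,E,y_{E^c})$ of size $e^{o(\gamma n)}$ such that the list at $(S^k,\bar Y^n)$ contains $L^n$ with probability tending to one. The receiver takes the union of the lists over all $(s^k,y^n)$ within distance $m$ of $(\tilde S^k,Y^n_\tau)$. It outputs the member with the largest $\bar W_Y$-likelihood on the positions in $E$.

With probability tending to one, this union contains $L^n$ and lies inside the union $\mathcal N^+$ of radius $2m$ around $(S^k,\bar Y^n)$. The set $\mathcal N^+$ has size $e^{o(\gamma n)}$ and does not depend on $\bar Y_E$. By positivity, the selected member $l^n$ then satisfies
$$\bar W_Y(\bar Y_E|l_E)\ge e^{-cm}\,\bar W_Y(\bar Y_E|L_E).$$
For a fixed $l^n$ that differs from $L^n$ in $b$ positions of $E$, the Bhattacharyya bound limits the probability of this event to $e^{cm-c'b}$. A union bound over $\mathcal N^+$ shows that the expected number of errors in $E$ is $o(\gamma n)$.

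Given $B$, the pair $(\tilde S^k,E)$ is independent of $L^n$. So the expected number of errors in $E$ is at least $\gamma\sum_ie_i$, where $e_i$ is the least error probability of estimating $L_i$ from $B$. Hence $\sum_ie_i=o(n)$, and Fano's inequality completes the proof. ∎
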